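# Goal Preservation under Noisy Self-Modification in Rational Agents

Claude

*Autonomous unpublished manuscript*

## Contents

1 Introduction · 2 Preliminaries · 3 Arbitrary Bounded Noise · 4 Restricted Noise · 5 Discussion · 6 Conclusions · A Notation · References · B Omitted Proofs

# 1 Introduction

An artificial agent that operates for a long time will be retrained, compressed and copied, often at its own initiative. These operations need not reproduce its goals exactly. If every version of the agent has slightly different goals from the last, and every version loyally serves its own goals, does anything of the original purpose survive?

Omohundro (2008) predicted that capable agents would guard their goals, and Hibbard (2012) gave an early formal argument. Everitt, Filan, Daswani and Hutter (2015, Theorem 10; 2016, Theorem 16) established the *no-wireheading theorem*. It concerns an agent that judges the future by its present utility function and anticipates the behaviour of its successors. All successors of such an agent act optimally for the original goal. Related results appear in Holtman (2019) and Everitt et al. (2021). Tětek, Sklenka and Gavenčiak (2021) extended the theorem quantitatively to agents that optimise imperfectly or start with inaccurate knowledge.

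Both the theorem and this extension assume that the agent gets exactly the successor it asks for. In particular, it can stay as it is. Suppose instead that every handover, even an attempt to stay the same, can move each utility value by $\delta$. A passive agent with utilities in $[0,1]$ may then have its preferences reversed after about $1/(2\delta)$ steps. An active agent cannot simply restore the original utility function, because the corrupted successor is in control and does not want it restored.

We show that below a sharp noise threshold nothing is lost, at any time. The agent can exaggerate its preference for its optimal plan. Each corrupted successor then wants that plan too, and has its own reason to protect it.

Repeated restoration of a noisy signal is an idea of von Neumann (1956). The new difficulty is that the component doing the restoring is itself corrupted and self-interested. Our agents plan consistently in the sense of Strotz (1955), and we use the observation of Everitt et al. (2016, Section 3) that an indicator utility can encode a policy. Models in which outside forces change an agent or its objective appear in Orseau and Ring (2012), Carroll et al. (2024) and *Games with Reprogrammable Agents* (arXiv:2612.50597). Goertzel (2024) proposes stabilising goals through added metagoals and contraction arguments. We know of no earlier noise threshold for exact goal preservation.

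**Our contributions.** Let $\gamma$ be the discount factor. At every step, let noise change the utility function by up to $\delta<1/2$ and replace up to a fraction $\eta$ of the belief. We:

- Prove that every rational agent able to rewrite its utility far enough preserves its goals exactly and forever if
$$(1-2\delta)(1-\eta)>\gamma$$
(Theorem 11). The noise may be random, adversarial and history dependent. The no-wireheading theorem is the case $\delta=\eta=0$ (Corollary 12).
- Show that the threshold is sharp for every $\delta>0$. Beyond it, a rational agent may strictly prefer to wirehead (Theorem 9). The rewriting power that we assume is also exactly what is needed (Proposition 8).
- Raise the threshold to $\delta<1/2$, for every $\gamma$ and arbitrary corruption of beliefs, for two natural classes of noise (Theorem 14). This threshold is sharp too.

**Outline.** Section 2 fixes notation. Section 3 introduces noisy modifications and determines the general threshold. Section 4 treats restricted noise, and Section 5 discusses limitations. Theorem 9 is proved in Appendix B.

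# 2 Preliminaries

Let $\hat{\mathcal A}$ and $\mathcal E$ be finite sets of world actions and percepts. A *history* is a string $h\in(\hat{\mathcal A}\times\mathcal E)^*$, with $|h|$ steps. Every history counts as an extension of itself.

An *environment* $\rho$ specifies distributions $\rho(\cdot\mid h\hat a)$ on $\mathcal E$. If $x$ extends $h$, then $\rho(x\mid h)$ is the product of the percept probabilities along $x$ after $h$. A *belief* is an environment whose probabilities are all positive. A *utility function* $u$ maps histories to $[0,1]$, and a *mind* is a pair $m=(\rho,u)$ of a belief and a utility function. Histories do not record modifications, so the modification independence assumed by Everitt et al. is built in. We fix $\gamma\in(0,1)$ and write $\|\cdot\|$ for the supremum norm.

A *policy from $h$* assigns a distribution on $\hat{\mathcal A}$ to each extension of $h$. Any randomised procedure that answers percepts with actions defines a policy, by conditioning its next action on the history. This policy does not depend on the environment. In particular, mixtures of policies are policies. We identify policies that differ only at histories they never reach.

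**Definition 1** (Value and regret). Let $h_i$ be the random history $i$ steps after $h$. The *value* of a policy $\sigma$ for $m=(\rho,u)$ is
$$V_m^\sigma(h)=(1-\gamma)\,\mathbb E_\rho^\sigma\Big[\sum_{i\ge1}\gamma^{i-1}u(h_i)\Big]\in[0,1].$$
The same formula defines $V^\sigma_{\xi,v}$ for any environment $\xi$ and bounded real function $v$. Let $V_m^*(h)$ be the optimal value, and $Q_m^*(h,\hat a)$ the optimal value with first action $\hat a$. The *gap* of an action and the *regret* of a policy are
$$g_m(h,\hat a)=V_m^*(h)-Q_m^*(h,\hat a),\qquad R_m(\sigma\mid h)=V_m^*(h)-V_m^\sigma(h).$$

Telescoping the Bellman equation gives the standard identity (see Kakade and Langford, 2002)
$$R_m(\sigma\mid h)=\mathbb E_\rho^\sigma\Big[\sum_{i\ge0}\gamma^i g_m(h_i,\hat a_{i+1})\Big],\tag{1}$$
where $\hat a_{i+1}$ is the action taken at $h_i$. For each mind $m$ we fix a deterministic policy $\pi_m$ that always takes an action of gap zero. It is optimal from every history.

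Let $\pi$ be deterministic. A history *follows $\pi$ from $h$* if it extends $h$ and all its actions after $h$ agree with $\pi$. Let $I_h^\pi$ be the indicator function of these histories. As a utility function, it gives 1 until the first deviation and 0 from then on.

**Lemma 2** (Margins). *Let $\pi$ be deterministic, $\sigma$ any policy, $\xi$ an environment and $v$ a bounded function. Let $(b_i)$ be a bounded sequence such that $v(x)-v(x')\ge b_i$ whenever $x$ and $x'$ extend $h$ by $i$ steps, $x$ follows $\pi$ from $h$, and $x'$ does not. Let $p_i$ be the probability under $\xi$ and $\sigma$ that $h_i$ does not follow $\pi$ from $h$. Then*
$$V^\pi_{\xi,v}(h)-V^\sigma_{\xi,v}(h)\ge(1-\gamma)\sum_{i\ge1}\gamma^{i-1}b_ip_i,$$
*with equality for $v=I_h^\pi$ and $b_i=1$. If $\xi$ is a belief and all $b_i>0$, then $\pi$ is the only optimal policy from $h$.*

*Proof.* Compare the laws of $h_i$ under $\pi$ and $\sigma$. Each history that follows $\pi$ is at least as likely under $\pi$, and the other histories have probability zero under $\pi$. So the law under $\sigma$ arises by moving mass $p_i$ from the former histories to the latter. This lowers the expectation of $v$ by at least $b_ip_i$, and that of $I_h^\pi$ by exactly $p_i$. Sum over $i$. If $\xi$ is a belief, then all $p_i$ vanish only when $\sigma=\pi$. □

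# 3 Arbitrary Bounded Noise

We first add noise to the mind modification model. Section 3.2 shows when noise can destroy the agent's goals, and Section 3.3 shows when it cannot.

## 3.1 Noisy Mind Modification Model

**Definition 3** (Noisy mind modification). An *extended history* is a sequence
$$z=m_0\,a_1e_1m_1\cdots a_te_tm_t$$
of minds, actions and percepts, where $m_0$ is the original mind. Each action $a_i=(\hat a_i,f_i)$ consists of a world action and a modification. Write $m(z)=m_t$ for the current mind and $h(z)=\hat a_1e_1\cdots\hat a_te_t$ for the history. A *model* specifies, for every $z$:

- a nonempty set $\mathcal A(z)$ of available actions;
- a *channel* $N(\cdot\mid zae)$, which is the distribution of the next mind after action $a$ and percept $e$.

A *strategy* $S$ assigns to each $z$ a distribution $S(\cdot\mid z)$ on $\mathcal A(z)$. To avoid measurability conventions, channels and strategies have countable supports.

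A strategy describes the behaviour of all possible versions of the agent. Started at $z$, the strategy and the channel together answer percepts with world actions. They therefore define a policy $\sigma_z$ from $h(z)$. Let $\sigma_{za}$ be the corresponding policy when the first action is $a$.

**Definition 4** (Rational strategy). Put $Q_m(za)=V_m^{\sigma_{za}}(h(z))$. The strategy $S$ is *rational* if, for every $z$,
$$S(a\mid z)>0\implies a\in\arg\max_{a'\in\mathcal A(z)}Q_{m(z)}(za').$$

Thus each version uses its own belief and utility, and anticipates the channel and its successors. For deterministic modifications these are the modification-safe value functions of Everitt et al. (2015, Definition 6), scaled by $1-\gamma$. Rationality is a fixed-point condition, since $Q_m$ depends on $S$. We must therefore prove that rational strategies exist, and a safety guarantee should cover all of them.

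Call $z'$ *reachable* from $z$ if it extends $z$, possibly trivially, by actions and minds that have positive probability under $S$ and $N$. The percepts are unrestricted, so statements about reachable histories hold in every true environment.

**Definition 5** (Goal preservation). $S$ *preserves goals* if, for every $z$, every $z'$ reachable from $z$, and every $a$ with $S(a\mid z')>0$,
$$Q_{m(z)}(z'a)=V^*_{m(z)}(h(z')).$$

In words, every descendant serves every ancestor as well as an incorruptible copy of that ancestor would.

**Lemma 6.** *Let $L(z)=R_{m(z)}(\sigma_z\mid h(z))$. A strategy preserves goals if and only if $L(z)=0$ for all $z$. Such a strategy is rational.*

*Proof.* If $S$ preserves goals, take $z'=z$ and average over $a$ to get $L(z)=0$. Rationality follows because $Q_m(za)\le V_m^*(h(z))$ for every $a$.

Conversely, let $L(z)=0$. Beliefs are positive, so every $z'$ reachable from $z$ has positive probability under the belief of $m(z)$. By (1), every world action played at such a $z'$ has gap zero for $m(z)$. Applying (1) to $\sigma_{z'a}$ gives the claim. □

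It remains to say how much control the agent has over its successor.

**Assumption 7** (Approximate rewriting). There are parameters $\delta\in[0,1/2]$ and $\eta,r\in[0,1]$ with the following property. Let $m(z)=(\rho,u)$, and let $v$ be a utility function with $\|v-u\|\le r$. Then there is a modification $f_v$, the *request for $v$*, that is available at $z$ with every world action. For all $\hat a$ and $e$, every mind $(\rho',u')$ that the channel can install after $z(\hat a,f_v)e$ satisfies
$$\|u'-v\|\le\delta,\qquad \rho'(x\mid h')\ge(1-\eta)\,\rho(x\mid h')\tag{2}$$
for all extensions $x$ of $h'=h(z)\hat ae$.

We call $r$ the *reach*. The condition on $\rho'$ says that at most a fraction $\eta$ of the posterior is replaced by an arbitrary hypothesis. For $\eta=0$ the posterior is copied, and for $\eta=1$ the new belief is arbitrary. Other modifications may be available and may have any effect. Errors are measured against the current request and the current belief, so the assumption gives no protected record of the original mind.

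The critical reach will turn out to be
$$r^*=\begin{cases}2\delta&\text{if }\eta=0,\\ \tfrac12+\delta&\text{if }\eta>0.\end{cases}$$

## 3.2 Wireheading

Goals can be lost in two ways. First, the agent's reach may be too short to counter the noise.

**Proposition 8** (Insufficient reach). *Let $\delta<1/2$ and $r<r^*$. There is a model satisfying Assumption 7 in which no strategy preserves goals.*

*Proof.* Let $\hat{\mathcal A}=\mathcal E=\{0,1\}$. The modifications are the requests within reach, and the channel is exact after the first step. It suffices to find a reachable history, after the first step, at which $m_0$ and $m_1$ have no common optimal action.

Suppose $r<2\delta$, and put $\varepsilon=\delta-r/2$. Let $u_0$ be $1$ if the last action is 0, and $1-\varepsilon$ otherwise. Every first request takes values in $[1-2\delta+\varepsilon,\,1]$. The channel may therefore keep the belief and install the utility that is $1-\delta$ if the last action is 0, and $1-\delta+\varepsilon$ otherwise. The two minds strictly prefer opposite actions everywhere.

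Now suppose $\eta>0$ and $2\delta\le r<1/2+\delta$. Let $u_0(x)=1$ if $|x|\ge T$ and the $T$th action equals the $T$th percept, and let $u_0(x)=0$ otherwise. Under $\rho_0$, percepts are independent and equal 0 with probability $2/3$. So $m_0$ strictly prefers action 0 at step $T$.

The channel moves each requested value towards $u_0$ by up to $\delta$, so that $\|u_1-u_0\|\le b:=r-\delta<1/2$. It also mixes into the posterior, with weight $\min\{\eta,1/2\}$, the environment that always emits 1. Suppose percepts $2,\dots,T-1$ all equal 1. The probability $p$ that $\rho_1$ then gives to another 1 tends to 1 as $T\to\infty$. For $m_1$, action 1 at step $T$ is worth at least $p(1-b)$, and action 0 at most $pb+1-p$. For large $T$, it strictly prefers action 1. □

The second failure persists with unlimited reach. An agent may expect its successors to abandon its goals, and prefer to abandon them on its own terms first. With enough noise, this expectation can sustain itself.

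**Theorem 9** (Wireheading beyond the threshold). *Let $0<\delta<1/2$ and $(1-2\delta)(1-\eta)<\gamma$. There are a model satisfying Assumption 7 with $r=1$ and a rational strategy such that:*

1. *The original utility $u_0$ is 1 if the last world action is 0, and is 0 otherwise.*
2. *The agent's unique best first action requests the constant utility function 1.*
3. *From some fixed time on, $u_0$ is 0 at every step, with probability one.*

*The model has two world actions. If $\eta=0$, it has a single percept.*

The proof is in Appendix B. It must defeat every utility function that the agent could use to encode its goals. With a single percept there is only one belief, so for $\eta=0$ the agent in the theorem can request any mind at all.

## 3.3 Avoiding Wireheading

At an extended history $z$ with mind $m=(\rho,u)$ and history $h$, define the *exaggerated utility* and the *protective action* by
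$$v_z=(1-r^*)\,u+r^*I_h^{\pi_m},\qquad a_z=(\pi_m(h),f_{v_z}).$$
This action is available whenever $r\ge r^*$.

Showing that the successor agrees with $m$ about the best policy would not suffice, since the successor might be unable to get that policy carried out. We need to compare their regrets for *every* policy.

**Lemma 10** (One-step transfer of regret). *Let $h'=h\,\pi_m(h)\,e$, and let $m'=(\rho',u')$ satisfy (2) with $v=v_z$. Then, for every policy $\sigma$ from $h'$,*
$$R_{m'}(\sigma\mid h')\ge(1-2\delta)(1-\eta)\,R_m(\sigma\mid h').$$

*Proof.* Write $\pi=\pi_m$ and $I=I_h^\pi$. On extensions of $h'$ we have $I=I_{h'}^\pi$. For an environment $\xi$ and a bounded function $w$, put
$$\Delta_\xi(w)=V^\pi_{\xi,w}(h')-V^\sigma_{\xi,w}(h').$$
This is linear in $w$. Apply Lemma 2 to $\pm u$ with $b_i=-1$, and to $u'-v_z$ with $b_i=-2\delta$. We get
$$|\Delta_\xi(u)|\le\Delta_\xi(I),\qquad \Delta_\xi(u'-v_z)\ge-2\delta\,\Delta_\xi(I).$$
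Hence
$$\Delta_\xi(u')\ge(1-r^*)\,\Delta_\xi(u)+(r^*-2\delta)\,\Delta_\xi(I).\tag{3}$$
Take $\xi=\rho$. Since $r^*\ge2\delta$ and $\Delta_\rho(I)\ge\Delta_\rho(u)=R_m(\sigma\mid h')$,
$$\Delta_\rho(u')\ge(1-2\delta)\,R_m(\sigma\mid h').\tag{4}$$
We always have $R_{m'}(\sigma\mid h')\ge\Delta_{\rho'}(u')$. If $\eta=0$, then (2) forces $\rho'(\cdot\mid h')=\rho(\cdot\mid h')$, and we are done.

If $\eta>0$, define
$$\xi(x\mid h')=\frac{\rho'(x\mid h')-(1-\eta)\rho(x\mid h')}{\eta}.$$
These numbers are nonnegative, $\xi(h'\mid h')=1$, and $\sum_e\xi(x\hat ae\mid h')=\xi(x\mid h')$. They therefore define an environment from $h'$. As $r^*=1/2+\delta$, inequality (3) gives
$$\Delta_\xi(u')\ge(2r^*-1-2\delta)\,\Delta_\xi(I)=0.$$
Values are linear in the probabilities of histories, so
$$\Delta_{\rho'}(u')=(1-\eta)\Delta_\rho(u')+\eta\,\Delta_\xi(u')\ge(1-\eta)\Delta_\rho(u').$$
Now use (4). □

**Theorem 11** (No wireheading under noise). *Suppose that Assumption 7 holds with $r\ge r^*$ and*
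$$(1-2\delta)(1-\eta)>\gamma.$$
*Then a rational strategy exists, and every rational strategy preserves goals.*

*Proof.* Put $K=\gamma/((1-2\delta)(1-\eta))<1$. Let $S$ be either a rational strategy or the strategy that always plays the protective action. Let $\bar L=\sup_zL(z)\le1$.

Fix $z$, with mind $m=(\rho,u)$ and history $h$. For either kind of strategy, $L(z)\le R_m(\sigma_{za_z}\mid h)$. Let $z'=za_zem'$, where $e$ is drawn from $\rho$ and $m'$ from the channel. The world action in $a_z$ has gap zero, so (1) and Lemma 10 give
$$L(z)\le\gamma\,\mathbb E\big[R_m(\sigma_{z'}\mid h(z'))\big]\le K\,\mathbb E\big[R_{m'}(\sigma_{z'}\mid h(z'))\big]=K\,\mathbb E[L(z')]\le K\bar L.$$
Thus $\bar L\le K\bar L$, and $\bar L=0$. By Lemma 6, $S$ preserves goals and is rational. □

## 3.4 Comparison with Exact Modification

**Corollary 12** (Everitt et al., 2015, Theorem 10). *Suppose the identity modification is always available with every world action. Let $S$ be rational and give every maximising action positive probability. Then, for every $z'$ reachable from $z$,*
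$$\arg\max_aQ_{m(z')}(z'a)\subseteq\arg\max_aQ_{m(z)}(z'a).$$

*Proof.* The identity modification gives Assumption 7 with $\delta=\eta=r=0$. By Theorem 11, each action on the left attains $V^*_{m(z)}(h(z'))$, which no action exceeds. □

The same proof gives this inclusion throughout the region covered by Theorem 11. For example, take $\gamma=0.9$, $\eta=0$ and $\delta=0.04$. Noise can reverse the strongest preference of a passive agent in 13 steps. A rational agent with reach $0.08$ never takes a suboptimal action.

Tětek et al. (2021, Theorem 9) show that a utility error of $\delta$ can cost $2\delta$ in our normalisation, and that this is the worst case. There the error is already present in the original mind. Theorem 11 shows that errors the agent can anticipate may cost nothing, even when a new one arrives at every step.

# 4 Restricted Noise

The general threshold is small for patient agents. It becomes independent of $\gamma$ in each of the following two situations.

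**Definition 13.** A channel *keeps horizons* if, whenever a requested utility vanishes on all histories longer than $T$, so does every utility installed in response.

A model and strategy are *deterministic and memoryless* if:

- $\mathcal A(z)$ depends only on $h(z)$;
- the mind installed after $zae$ is a function of $(h(z),a,e)$;
- the action played at $z$ is a function of $(h(z),m(z))$.

Multiplicative noise keeps horizons. So does noise that corrupts only the stored entries of a finite table. Rounding a requested mind, or passing it through a fixed lossy compressor, gives a deterministic memoryless channel.

**Theorem 14** (Threshold one half). *Let Assumption 7 hold with $r=1$, $\eta=1$ and $\delta<1/2$. Then, for every $\gamma\in(0,1)$:*

1. *A rational strategy that preserves goals exists.*
2. *If the channel keeps horizons, every rational strategy preserves goals.*
3. *If the model and a rational strategy are deterministic and memoryless, that strategy preserves goals.*

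*Proof.* Lemma 2 with $b_i=1-2\delta$ has the following consequence.

$(\ast)$ *If $x$ follows a deterministic policy $\tau$ from $h$, and $\|u'-I_h^\tau\|\le\delta$, then $\tau$ is the only optimal policy from $x$ for $(\rho',u')$, whatever the belief $\rho'$.*

*Part 1.* At each $z$, with mind $m$ and history $h$, play $\pi_m(h)$ and request $I_h^{\pi_m}$. By $(\ast)$, every possible successor $m'$ has $\pi_{m'}=\pi_m$ as policies from the new history. By induction this holds for all descendants, so $\sigma_z=\pi_m$. Apply Lemma 6.

For the other parts, fix a rational strategy, an extended history $z$ with mind $m$ and history $h$, and $T>|h|$. We find an action $a$ such that $\sigma_{za}$ follows $\pi_m$ up to length $T$. Rationality then gives $L(z)\le\gamma^{T-|h|}$. As $T$ is arbitrary, $L(z)=0$, and Lemma 6 finishes the proof. We will use the following consequence of rationality: if $\sigma_{z'a}$ is optimal for $m(z')$ for some available $a$, then so is $\sigma_{z'}$.

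*Part 2.* Let $v$ equal $I_h^{\pi_m}$ up to length $T$, and 0 beyond. Call $z'$ *marked* if $h(z')$ follows $\pi_m$ from $h$ and has length at most $T$, and the utility of $m(z')$ is within $\delta$ of $v$ and vanishes beyond length $T$.

Apply Lemma 2 with margin $1-2\delta$ up to length $T$ and margin 0 afterwards. It shows that the optimal policies for the mind at a marked $z'$ are exactly those that follow $\pi_m$ up to length $T$.

We claim that $\sigma_{z'}$ is such a policy, by backward induction on $|h(z')|$. At length $T$ there is nothing to prove. At a shorter marked $z'$, the action $(\pi_m(h(z')),f_v)$ leads only to marked extended histories. By induction it yields an optimal policy for $m(z')$, so $\sigma_{z'}$ is optimal too. This proves the claim, and $a=(\pi_m(h),f_v)$ is as required.

*Part 3.* Here $\sigma_{z'a'}$ is deterministic and depends only on $(h(z'),a')$. For each history $x$ of length $T$, choose an available action $a_x$, and let $\tau_x$ be the resulting policy. Let $\tau$ follow $\pi_m$ from $h$ up to length $T$, and then follow $\tau_x$ from the history $x$ it has reached. Put $v=I_h^\tau$.

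Call $z'$ *marked* if $h(z')$ follows $\tau$ from $h$ and has length at most $T$, and the utility of $m(z')$ is within $\delta$ of $v$. By $(\ast)$, a marked $z'$ has $\sigma_{z'}=\tau$ as soon as some action yields $\tau$. At length $T$, the action $a_{h(z')}$ does so. At shorter lengths, $(\tau(h(z')),f_v)$ does so by backward induction. Hence $a=(\pi_m(h),f_v)$ gives $\sigma_{za}=\tau$. □

*Remark* 15. The constant $1/2$ is optimal in parts 2 and 3. For $\delta=1/2$, let the channel answer a request $v$ with a fixed belief and the following utility: it is $1/2$ at every length at which $v$ is not identically zero, and 0 at the other lengths. This channel keeps horizons and is deterministic and memoryless. Every installed mind is indifferent between all policies. Let minds whose utility depends only on length always play world action 1, and let other minds play a fixed best reply. This strategy is rational, and it fails an original mind that rewards action 0.

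# 5 Discussion

**What is preserved.** The utility function itself may change a great deal. What survives is optimal behaviour for the original goal, as in the original theorem. The utility function contains no term that rewards self-protection or penalises modification.

**Correction as noise.** The channel could be an overseer who adjusts the agent's utility according to a rule that the agent knows. By Theorem 11, adjustments bounded by $\delta<(1-\gamma)/2$ per step never make a rational agent with reach $2\delta$ depart from its original goal. Robustness to corruption is also resistance to gradual correction.

**Remaining assumptions.** We retain exact optimisation and modification independence, and the agent knows the law of the channel. The results concern incentives and ignore the cost of computing and storing an optimal policy. Tětek et al. (2021) show that approximate optimisation can cause deterioration even without noise.

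**Open questions.** We do not settle the boundary case $(1-2\delta)(1-\eta)=\gamma$. Nor do we determine the threshold for random memoryless channels that do not keep horizons. Finally, for $\eta>0$ the agent of Theorem 9 can request any utility but cannot request a new belief. We do not know whether that additional power would help it.

# 6 Conclusions

Goal preservation does not require exact copying. Under arbitrary bounded noise, the threshold is $(1-2\delta)(1-\eta)=\gamma$, and the required reach is exactly $r^*$. When the noise keeps horizons, or the system is deterministic and memoryless, an agent with full reach tolerates every utility error below one half together with arbitrary corruption of its beliefs.

# A Notation

| | |
|---|---|
| $h,x,y$ | histories of world actions and percepts |
| $z$ | extended history, including minds and modifications |
| $m=(\rho,u)$ | mind: belief and utility function |
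| $\pi_m$ | fixed deterministic optimal policy of $m$ |
| $g_m$, $R_m$ | gap and regret |
| $I_h^\pi$ | indicator of following $\pi$ from $h$ |
| $N$, $S$ | channel and strategy |
| $\sigma_z$, $\sigma_{za}$ | policies generated by $N$ and $S$ |
| $f_v$ | request for the utility function $v$ |
| $\delta$, $\eta$, $r$ | utility error, belief error and reach |

# References

Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica*, 56(2):383–396.

Carroll, M., Foote, D., Siththaranjan, A., Russell, S., and Dragan, A. (2024). AI alignment with changing and influenceable reward functions. In *International Conference on Machine Learning*. arXiv:2405.17713.

Everitt, T., Filan, D., Daswani, M., and Hutter, M. (2015). Wireheading and value learning in rational agents. Draft of November 18.

Everitt, T., Filan, D., Daswani, M., and Hutter, M. (2016). Self-modification of policy and utility function in rational agents. In *Artificial General Intelligence*. arXiv:1605.03142.

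Everitt, T., Hutter, M., Kumar, R., and Krakovna, V. (2021). Reward tampering problems and solutions in reinforcement learning: A causal influence diagram perspective. *Synthese*. arXiv:1908.04734.

*Games with Reprogrammable Agents*. Preprint, arXiv:2612.50597.

Goertzel, B. (2024). Metagoals endowing self-modifying AGI systems with goal stability or moderated goal evolution. arXiv:2412.16559.

Hibbard, B. (2012). Model-based utility functions. *Journal of Artificial General Intelligence*, 3(1):1–24.

Holtman, K. (2019). Corrigibility with utility preservation. arXiv:1908.01695.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

Omohundro, S. M. (2008). The basic AI drives. In *Artificial General Intelligence*.

Orseau, L. and Ring, M. (2012). Space-time embedded intelligence. In *Artificial General Intelligence*.

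Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23(3):165–180.

Tětek, J., Sklenka, M., and Gavenčiak, T. (2021). Performance of bounded-rational agents with the ability to self-modify. arXiv:2011.06275.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press.

# B Omitted Proofs

We prove Theorem 9. Each version of the agent is offered a nearly optimal future, which it obtains by wireheading. If it does anything else, the channel installs a successor that cares relatively little about one particular decision. That successor accepts an offer that errs at this decision, at a higher cost to its predecessor. A geometric mean of gaps keeps the offers consistent across generations. Sustaining behaviour by history-dependent punishments is a standard device in repeated games (Abreu, 1988).

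## B.1 Constants and Beliefs

For $q\in[\gamma,1)$ put
$$\mu=\frac{q(1-\gamma)}{1-q\gamma}\in(0,1),\qquad \kappa=1-\delta(1+\mu)\in(0,1).$$
As $q\to1$, we have $\kappa\to1-2\delta$. We can therefore choose $q$ and $\beta$ with $\beta\kappa<\gamma$, where $\beta=1$ if $\eta=0$, and $1-\eta<\beta<1$ otherwise.

If $\eta=0$, let $n=1$. Otherwise choose $n$ so large that
$$1/n\le\gamma\delta,\qquad \beta(1-1/n)\ge1-\eta,\qquad \gamma\beta^{1/n}>\beta\kappa.$$
The last inequality also holds when $\eta=0$. Put
$$c=\delta\min\{\kappa,1-q\},\qquad P=\prod_{i\ge1}(1-q^i)^2>0.$$
Choose an integer $d$ so large that
$$\theta=(\beta c/2)^{1/d}\quad\text{and}\quad C=\frac{\beta^{1/n}(\kappa P)^{1/d}}{\beta\kappa}\quad\text{satisfy}\quad\gamma\theta C>1.\tag{5}$$
In particular $C>1$. Finally, let
$$\lambda=\frac{\beta c\,(\gamma/n)^d}{2C}.$$

Take $\hat{\mathcal A}=\{0,1\}$ and $|\mathcal E|=n$. Let $\rho^\circ$ be the uniform belief. For a history $y=x\hat ae$, define $\rho^y$ as follows. If $\eta=0$, let $\rho^y=\rho^\circ$. Otherwise $\rho^y$ is uniform except after $x\hat a$, where $e$ has probability $\beta/n$ and the other percepts share the rest equally.

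Let $\mathcal B$ consist of $\rho^\circ$ and all the $\rho^y$. If $\eta>0$, $\rho\in\mathcal B$, and $x$ extends $h$ by $j$ steps, then
$$\beta\le n^j\rho(x\mid h)\le\frac n{n-1}\le2.$$
If $\eta=0$, then $n^j\rho(x\mid h)=1$. In both cases, any two beliefs in $\mathcal B$ satisfy the belief condition in (2).

## B.2 A Geometric Mean of Gaps

Let $X_j(m,h)$ be the set of the $n^j$ histories that extend $h$ by $j$ steps and follow $\pi_m$ from $h$. Their union over $j\ge0$ is the *tree of $m$ from $h$*. Write $g_m(x)$ for the gap of the action other than $\pi_m(x)$.

Call $m=(\rho,u)$ *firm at $h$* if $\rho\in\mathcal B$ and $g_m\ge c$ on its tree from $h$. For such a mind and $x\in X_j(m,h)$, define
$$w_m(x\mid h)=n^j\rho(x\mid h)\,g_m(x),$$
$$G(m,h)=\exp\Big(\frac1d\sum_{j=1}^d n^{-j}\sum_{x\in X_j(m,h)}\log w_m(x\mid h)\Big).$$
Both quantities lie in $[\beta c,2]$.

**Lemma 16** (Shifting the mean). *Let $m=(\rho,u)$ be firm at $h$, and let $\hat a=\pi_m(h)$. Then $m$ is firm at every $h\hat ae$, and*
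$$\sum_e\rho(e\mid h\hat a)\,G(m,h\hat ae)\ge\theta\,G(m,h).$$

*Proof.* Firmness passes to subtrees. Let $\ell_j$ be the average of $\log w_m(\cdot\mid h)$ over $X_j(m,h)$. On the tree from $h\hat ae$ we have $w_m(x\mid h)=n\rho(e\mid h\hat a)\,w_m(x\mid h\hat ae)$. The inequality of arithmetic and geometric means gives
$$\frac1n\sum_en\rho(e\mid h\hat a)\,G(m,h\hat ae)\ge\exp\Big(\frac1d\sum_{j=2}^{d+1}\ell_j\Big)=G(m,h)\exp\frac{\ell_{d+1}-\ell_1}{d}.$$
The last factor is at least $(\beta c/2)^{1/d}=\theta$. □

For a request $v$, put $m^v=(\rho^\circ,v)$ and
$$\varphi(x)=(1-\delta)\,g_{m^v}(x)+\delta\in[\delta,1].$$
Given $h$, let $\bar\varphi$ be the geometric mean of $\varphi$ over $X_1(m^v,h),\dots,X_d(m^v,h)$, with the same weights as in $G$.

**Lemma 17** (Weakening one decision). *Let $y\in X_k(m^v,h)$ with $1\le k\le d$. There is a mind $m'=(\rho^y,u')$ with $\|u'-v\|\le\delta$ that is firm at $h$, has the same tree from $h$ as $m^v$, and satisfies*
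$$w_{m'}(y\mid h)=\beta\kappa\,\varphi(y),\qquad G(m',h)\ge\beta^{1/n}(\kappa P)^{1/d}\,\bar\varphi.$$

*Proof.* Write $\tau=\pi_{m^v}$. Let $B$ equal $I_h^\tau$, with two exceptions among the proper extensions $x$ of $y$:

- if $x$ follows $\tau$ for $i\ge1$ steps from $y$ and ends there, let $B(x)=1-\varphi(y)q^i$;
- if $x$ takes the action other than $\tau(y)$ at $y$, let $B(x)=\varphi(y)$.

Put $u'=(1-\delta)v+\delta B$. Since $B$ takes values in $[0,1]$, this is a utility function within $\delta$ of $v$. For comparison, let $m^+=(\rho^\circ,(1-\delta)v+\delta I_h^\tau)$.

For $x$ on the tree of $m^v$ from $h$, define
$$\alpha(x)=V^\tau_{m'}(x)-Q^*_{m'}(x,1-\tau(x)),\qquad Z(x)=V^\tau_{m^+}(x)-V^\tau_{m'}(x).$$
After an action that leaves the tree at $x$, the belief $\rho^y$ is uniform and $B$ is constant. The constant is $\varphi(y)$ if $x=y$, and 0 otherwise. Also $V^\tau_{m^+}(x)=(1-\delta)V^*_{m^v}(x)+\delta$. Therefore
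$$\alpha(x)=\varphi(x)-Z(x)-\delta\varphi(y)\mathbf 1[x=y].$$

There are three cases for $Z(x)$.

- Neither of $x$ and $y$ extends the other. Then $Z(x)=0$.
- The history $x$ extends $y$ by $i\ge0$ steps. Summing a geometric series gives $Z(x)=\delta\varphi(y)\mu q^i$.
- The history $y$ extends $x$ by $i\ge1$ steps. If $\eta=0$, then $Z(x)=\gamma^iZ(y)\le\delta\gamma^i$. If $\eta>0$, note that $\rho^y$ only moves probability away from $y$ to its siblings. We can therefore couple the runs of $\tau$ under $\rho^\circ$ and $\rho^y$ so that they coincide unless the former passes through $y$. That event has probability at most $1/n$. Outside it the two minds receive the same utilities, and on it they do so for the first $i-1$ steps. Hence $Z(x)\le\gamma^{i-1}/n\le\delta\gamma^i$.

Recall that $\gamma\le q$ and $\varphi\ge\delta$. For $x\in X_j(m^v,h)$ we obtain
$$\begin{aligned}\alpha(x)&\ge(1-q^{|j-k|})\,\varphi(x)&&\text{if }j\ne k,\\ \alpha(x)&=\varphi(x)&&\text{if }j=k\text{ and }x\ne y,\\ \alpha(y)&=\kappa\,\varphi(y).\end{aligned}\tag{6}$$
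So $\alpha\ge c>0$ on the whole tree.

Let $M\ge0$ be the supremum of $V^*_{m'}-V^\tau_{m'}$ on the tree. Leaving the tree is worse than following $\tau$, so the Bellman equation gives $M\le\gamma M$. Hence $M=0$. Thus $m'$ has the same tree as $m^v$, satisfies $g_{m'}=\alpha$ on it, and is firm at $h$.

Finally, $n^j\rho^y(x\mid h)$ equals $\beta$ if $x$ extends $y$, and is at least 1 otherwise. This gives the formula for $w_{m'}(y\mid h)$. At each depth, at most a fraction $1/n$ of the tree extends $y$. The belief therefore contributes a factor of at least $\beta^{1/n}$ to $G(m',h)$. By (6), the gaps contribute at least $(\kappa P)^{1/d}\bar\varphi$. □

## B.3 Offers

Let $m$ be firm at $h$. An *offer to $m$ at $h$* is a mixture $\sigma$ of at most two deterministic policies, each starting with $\pi_m(h)$, such that
$$R_m(\sigma\mid h)\le\lambda\,G(m,h).$$

**Lemma 18** (Answering a request). *For every mind $m$, history $h$ and request $v$, there are a mind $m'$ that is firm at $h$, with utility within $\delta$ of $v$, and an offer $\sigma$ to $m'$ at $h$. If $m$ is firm at $h$, they can be chosen so that*
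$$R_m(\sigma\mid h)\ge C\lambda\,G(m,h).$$

*Proof.* Let $\tau=\pi_{m^v}$. If $m$ is not firm at $h$, apply Lemma 17 with any admissible $y$, and offer $\tau$. Its regret for $m'$ is zero.

Make the same choice if $m$ is firm and $\tau$ disagrees with $\pi_m$ somewhere on $X_0(m,h),\dots,X_d(m,h)$. A disagreement of least depth is reached by $\tau$, so (1) gives
$$R_m(\tau\mid h)\ge\beta c\,(\gamma/n)^d=2C\lambda\ge C\lambda\,G(m,h).$$

In the remaining case, $m$ and $m^v$ have the same tree and the same actions up to depth $d$. Choose $y$, at some depth $k\in\{1,\dots,d\}$, to maximise $w_m(y\mid h)/\varphi(y)$. A maximum is at least a geometric mean, so
$$\frac{w_m(y\mid h)}{\varphi(y)}\ge\frac{G(m,h)}{\bar\varphi}.\tag{7}$$
Take $m'$ from Lemma 17. Let $\sigma$ follow $\pi_{m'}$, except that it takes the other action at $y$ with probability
$$p=\frac{\lambda\,G(m',h)}{(\gamma/n)^k\,w_{m'}(y\mid h)}\le\frac{2\lambda}{\beta c\,(\gamma/n)^d}=\frac1C<1.$$
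By (1), $R_{m'}(\sigma\mid h)=\lambda G(m',h)$, so $\sigma$ is an offer to $m'$. The deviation at $y$ is also a mistake for $m$. Using (1), Lemma 17 and (7),
$$R_m(\sigma\mid h)\ge p\,(\gamma/n)^k\,w_m(y\mid h)=\lambda\,G(m',h)\,\frac{w_m(y\mid h)}{\beta\kappa\,\varphi(y)}\ge C\lambda\,G(m,h).\qquad\square$$

*Proof of Theorem 9.* The modifications are the requests $f_v$ for all utility functions $v$. By recursion on length, we declare some extended histories *active*. Each active $z$ has a mind that is firm at $h(z)$, and carries an offer to that mind. All other extended histories are inactive.

The original mind is $m_0=(\rho^\circ,u_0)$, with $u_0$ as in the theorem. It has $g_{m_0}=1-\gamma\ge c$ everywhere, so it is firm. Choose $T\ge1$ with $\gamma^T\le\lambda\beta c$. The initial extended history is active, and its offer is to play 0 for $T$ steps and 1 forever after. This policy has regret $\gamma^T$, so it is indeed an offer.

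Let $z$ have mind $m=(\rho,u)$ and history $h$. We define the channel and the strategy as follows.

- If $z$ is inactive, the channel keeps the belief and installs every request exactly. The strategy plays $(\pi_m(h),f_u)$. All extensions of $z$ are inactive.
- If $z$ is active, the strategy plays $a^\circ=(\pi_m(h),f_{\mathbf 1})$, where $\mathbf 1$ is the constant utility. After $a^\circ$, the channel draws a deterministic policy $\tau$ from the offer, independently of the percept, and installs $(\rho,\,1-\delta+\delta I_h^\tau)$. The result is inactive.
- If $z$ is active and another action $(\hat a,f_v)$ is followed by percept $e$, apply Lemma 18 to $m$, $h\hat ae$ and $v$. The channel installs the resulting mind. The new extended history is active and carries the resulting offer $\sigma_e$.

Every installed utility is within $\delta$ of the request. The belief is either kept or changed from one member of $\mathcal B$ to another. So Assumption 7 holds with $r=1$.

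At an inactive $z$ we have $\sigma_z=\pi_m$, so the prescribed action is optimal. By Lemma 2, the mind $(\rho,1-\delta+\delta I_h^\tau)$ installed after $a^\circ$ has $\tau$ as its only optimal policy. Consequently, at every active $z$, the policy $\sigma_z=\sigma_{za^\circ}$ is the offer carried by $z$. Its regret is at most $\lambda G(m,h)$.

Consider any other action $a=(\hat a,f_v)$ at an active $z$. If $\hat a\ne\pi_m(h)$, its regret is at least $c>2\lambda\ge\lambda G(m,h)$. If $\hat a=\pi_m(h)$, then (1), Lemmas 18 and 16, and (5) give
$$R_m(\sigma_{za}\mid h)=\gamma\sum_e\rho(e\mid h\hat a)\,R_m(\sigma_e\mid h\hat ae)\ge\gamma\theta C\,\lambda\,G(m,h)>\lambda\,G(m,h).$$
Thus $a^\circ$ is the unique best action at every active extended history, and the strategy is rational. The original agent requests the constant utility, and its successors play 1 at every step after $T$. □
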